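# The Sample Size of the Sample Average Approximation Method for Stochastic Programs with Integer and Mixed-Integer Recourse

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the sample average approximation method for two-stage stochastic programs with a fixed integral recourse matrix, relatively complete recourse and sub-Gaussian cost differences. For pure integer recourse with at least two constraints, we determine the worst-case sample size up to an absolute constant, provided the relative tolerance and the error probability are small. The estimate of Ahmed and Shapiro contains a term of order $\varepsilon^{-2}\log K$, where $K$ is the number of scenarios and $\varepsilon$ is the tolerance. We replace it by a term of order $\varepsilon^{-1}\sqrt{\log K}$, and show that this term is necessary for large $K$. For a deterministic technology matrix, nonnegative mixed-integer recourse variables, and finitely many scenarios or bounded cost differences, we also give an estimate that does not depend on the first-stage feasible set. With $m$ recourse constraints and subdeterminants at most $\Delta$, its complexity factor is $O(m\Delta+m^2\log 2m)$. For $\Delta\ge2$, every sampling method needs a factor $\Omega(m\Delta+m^2)$.

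**Keywords:** Stochastic programming, integer recourse, sample average approximation, sample complexity, subdeterminants.

## 1 Introduction

A two-stage stochastic program selects a decision $x$ before the random data $\xi$ are observed, and then pays for a corrective action $y$. We write it as

$$\min_{x\in X}\ \big\{g(x):=c^Tx+\mathbb E[Q(x,\xi)]\big\},\tag{1}$$

where $X\subset\mathbb R^{n_1}$, $\xi=(q,T,h)$, and

$$Q(x,\xi):=\inf_{y\in Y}\{q^Ty:\ Wy\ge h-Tx\}.\tag{2}$$

The recourse matrix $W$ is fixed and has $m$ rows. The set $Y\subset\mathbb R^{n_2}$ imposes integrality on some or all of the recourse variables, so $Q(\cdot,\xi)$ is in general discontinuous.

Ahmed and Shapiro [1] analyzed the sample average approximation (SAA) of (1) for pure integer recourse, $K$ scenarios, and a polytope $X$ with $m_1$ constraints. Let $D$ be the max-norm diameter of $\{Tx:x\in X\}$, and let $\sigma$ measure the variability of differences of recourse costs. Their estimate of the sample size for which $\delta$-optimal SAA solutions are $\varepsilon$-optimal with probability $1-\alpha$ is

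$$N\ge\frac{3\sigma^2}{\eta^2}\Big(m\log[K(D+1)]+(m_1+2m)\log(n_1+m_1+2m)+\log\frac1\alpha\Big),\qquad \eta:=\varepsilon-\delta.\tag{3}$$

Two features limit this estimate.

1. *The number of scenarios.* If the data have many independent components, then $\log K$ is proportional to their number. In (3) it multiplies the leading factor $\sigma^2/\eta^2$.

2. *The diameter.* The estimate grows without bound with $D$, even when the recourse problem is held fixed.

We address both, taking $\sigma$ to be a sub-Gaussian constant and $\eta\le\sigma$. Throughout, $C$ denotes an absolute constant that may change from line to line.

For pure integer recourse and a technology matrix $T$ of rank $d$, Theorem 1 shows that

$$N\ge C\left[\frac{\sigma^2}{\eta^2}\Big(d\log[2m(D+1)]+\log\frac1\alpha\Big)+\frac{\sigma}{\eta}\,d\sqrt{\log K}\right]\tag{4}$$

suffices. Theorem 3 shows that (4), together with an elementary estimate for small $K$, has the optimal order in all its parameters simultaneously. This holds for $m\ge2$, $D\ge1$, $\delta=0$ and small $\varepsilon/\sigma$ and $\alpha$, with no restriction on $n_2$.

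Theorem 2 removes the diameter. Suppose that $T$ is deterministic, the recourse variables are nonnegative and possibly mixed-integer, and the subdeterminants of $W$ are at most $\Delta$. Then (4) holds with $d\log[2m(D+1)]$ replaced by $m\Delta+m^2\log 2m$, and with $m$ in place of $d$ in the last term. The set $X$ may be unbounded. Theorem 4 shows that the new factor is optimal within $O(\log 2m)$ when $\Delta\ge 2$, and within a constant when also $\Delta\ge m\log 2m$.

## 2 The Sample Average Approximation Method

Given an iid sample $\xi^1,\dots,\xi^N$, the SAA problem is

$$\min_{x\in X}\Big\{\widehat g_N(x):=c^Tx+\frac1N\sum_{n=1}^NQ(x,\xi^n)\Big\}.$$

Let $X^\varepsilon$ and $\widehat X_N^\delta$ be the sets of $\varepsilon$-optimal solutions of (1) and of $\delta$-optimal solutions of the SAA problem, where $0\le\delta<\varepsilon$. We assume the following throughout.

**(A1)** The set $X$ is nonempty and Borel, and $\xi$ takes values in a Borel set $\Xi$. The function $Q$ is finite on $X\times\Xi$ and integrable in $\xi$, and $v^*:=\inf_Xg>-\infty$.

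**(A2)** The matrix $W$ is integral.

**(A3)** For all $x,x'\in X$, the variable $Z=Q(x,\xi)-Q(x',\xi)$ satisfies $\mathbb E\,e^{t(Z-\mathbb EZ)}\le e^{\sigma^2t^2/2}$ for all $t\in\mathbb R$.

In [1], $\sigma^2$ is a variance, and (3) is asserted for tolerances that are small enough for the given instance. Assumption (A3) is the standard hypothesis under which such estimates hold for all tolerances [20, Section 5.3]. We show in Section 4.2 that a variance bound alone cannot serve this purpose.

Let $K=|\Xi|$. If $K$ is finite, we discard scenarios of probability zero. Let $R$ be the supremum of $|Z-\mathbb EZ|$ over all $x,x'\in X$ and $\xi\in\Xi$. Either quantity may be infinite. Put

$$\Lambda:=\min\{\sqrt{\log K},\,R/\sigma\}.$$

Our estimates are finite whenever $\Lambda$ is. In particular, they cover continuous distributions with bounded cost differences.

Three questions arise: (i) How does the required sample size depend on $K$? (ii) Can it be bounded in terms of the recourse matrix, without reference to $X$? (iii) Are the resulting estimates optimal?

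The estimate (3) rests on the analysis of finite feasible sets in [13]. Tight estimates for Lipschitz objectives with integer decisions were recently obtained in [5], but these do not cover the discontinuous functions (2). For integer recourse, uniform laws of large numbers, convergence rates and central limit theorems are given in [18, 19, 9]. Vapnik–Chervonenkis (VC) theory, which underlies that work, has also been applied to the feasibility of SAA solutions [14] and to general discontinuous objectives with an envelope [17].

Standard VC arguments for piecewise constant objectives (see [2, 3]) give a sample size of order $R^2\eta^{-2}(d\log[2m(D+1)]+\log(1/\alpha))$, and we regard this as known. It does not settle (i), because $R^2$ can be of order $\sigma^2\log K$ or larger. Variance-sensitive inequalities such as that of [10] still leave a factor $\log(R/\sigma)$ in the leading term. As for (ii), the periodic structure of integer programming value functions is classical [11, 23, 6]. Decompositions into half-spaces and periodic sets were used to bound VC dimensions of Presburger formulas in [16]. We know of no earlier sample size estimate for (1) in terms of subdeterminants alone, and of no matching lower bounds for either question.

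## 3 Convergence Analysis

We first derive an estimate under a combinatorial condition, and then verify this condition for two types of recourse. We write $P$ for the distribution of $\xi$ and $P_N$ for the empirical distribution. In both applications $Q$ is Borel. The events below are therefore analytic or coanalytic, and hence measurable after completion.

### 3.1 A General Deviation Estimate

Fix $x_0\in X$ and let $Z_x(\xi):=Q(x,\xi)-Q(x_0,\xi)$. Let $\mathcal S$ consist of the empty set, the sets $\{\xi:Z_x(\xi)\le s\}$ with $x\in X$ and $s\in\mathbb R$, and the complements of the latter. The *trace* of a set on a list of points is the set of positions whose points belong to it. Consider the condition:

**(G)** There are an integer $r\ge1$ and a number $a\ge e$ such that, for every $x_0$, the class $\mathcal S$ has at most $(aM/r)^r$ traces on any list of $M\ge r$ points.

Put $H:=r\log a+\log(1/\alpha)$, and suppose that $N\ge H$. Let $\theta:=H/N$ and $J:=\lceil4\log(4/\theta)\rceil$. Then $r\le H$, $J\ge6$, and $4/\theta\le e^{j/4}$ for $j\ge J$.

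The tools are Dudley's packing and chaining arguments [8], and double sampling [21] with a long second sample, as in [7]. The key point is that, on very rare sets, the contribution of $\log a$ and $\log(1/\alpha)$ is divided by the logarithm of the rarity.

**Nets.** Suppose that $n$ sets of $\mathcal S$ satisfy $P(S\triangle S')\ge\rho$ pairwise, where $0<\rho\le1$. We claim that

$$\log n\le2r\log(3a/\rho).\tag{5}$$

Put $u=(\log n)/r$. We may assume $u\ge1$. A sample of size $M=\lceil2(\log n)/\rho\rceil\le3ru/\rho$ separates all pairs with positive probability, since $\binom n2e^{-\rho M}<1$. Condition (G) then gives $e^u\le3au/\rho$, and $u\le e^{u/2}$ yields (5).

Consequently, for each integer $j\ge0$ there is a finite class $\mathcal N_j\subset\mathcal S$ that contains $\emptyset$, has $\log|\mathcal N_j|\le CH(j+1)$, and approximates every set of $\mathcal S$ within probability $e^{-j}$.

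**Rare sets.** Let $\mathcal D:=\{S\triangle S':S,S'\in\mathcal S\}$. This class contains $\mathcal S$ and has at most $(aM/r)^{2r}$ traces. For each integer $j\ge J$ we show that, except with probability $e^{-H-j}$,

$$NP_N(S)\le24(r+H/j)\quad\text{for all }S\in\mathcal D\text{ with }P(S)\le e^{-j}.\tag{6}$$

Let $k=\lceil24(r+H/j)\rceil$ and $M=\lceil He^{j/2}\rceil$. Then $4N/M\le e^{-j/4}$ and $Me^{-j}\le2H/j\le k/2$. Extend the sample to size $M$. If (6) fails, the offending set contains at least $k$ of the first $N$ points. By Markov's inequality, with conditional probability at least $1/2$ it contains at most $k$ of the remaining points.

Now permute the $M$ points uniformly at random. For a trace of size $\ell$, this configuration requires at least $s=\max\{k,\ell-k\}\ge\ell/2$ of its points to fall among the first $N$. That has probability at most

$$\binom\ell s(N/M)^s\le(4N/M)^s\le e^{-jk/4}.$$

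Since $\log(2H/r)\le H/r$, the number of traces is at most $(2aHe^{j/2}/r)^{2r}\le e^{4H+rj}$. Hence (6) fails with probability at most $2e^{4H+rj-jk/4}\le2e^{-2H-5rj}\le e^{-H-j}$.

**Light scenarios.** Suppose that $K<\infty$ and $j\ge\max\{J,2\log K\}$. The set $U_j$ of scenarios of probability at most $e^{-j}$ has $P(U_j)\le e^{-j/2}$. For $k=8(H+2\log j)/j$ we have

$$eNe^{-j/2}/k\le(ej/8)e^{-j/4}\le e^{-j/8}.$$

The Chernoff bound $\mathbb P(NP_N(U_j)\ge k)\le(eNP(U_j)/k)^k$ therefore shows that, except with probability $e^{-H}j^{-2}$,

$$NP_N(U_j)\le8(H+2\log j)/j.\tag{7}$$

**Chaining.** Let $1\le j\le J$. By Bernstein's inequality and a union bound, except with probability $e^{-H-j}$,

$$|(P_N-P)(\mathbf 1_{S'}-\mathbf 1_{S''})|\le C\big(\sqrt{j\theta e^{-j}}+j\theta\big)\tag{8}$$

for all $S'\in\mathcal N_j$ and $S''\in\mathcal N_{j-1}$ with $P(S'\triangle S'')\le4e^{-j}$. The exceptional probabilities in (6)–(8), summed over $j$, total less than $e^{-H}\le\alpha$. From now on we work outside these exceptional events.

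Given $S\in\mathcal S$, let $j_0$ be the largest integer not exceeding $J$ with $P(S)\le e^{-j_0}$. Put $S_{j_0}=\emptyset$. For $j_0<j\le J$, choose $S_j\in\mathcal N_j$ with $P(S\triangle S_j)\le e^{-j}$. Apply (8) to consecutive sets $S_j$, and apply (6) to $S\triangle S_J$. If $j_0<J$, then $P(S)>e^{-j_0-1}$, so $\sum_{j>j_0}\sqrt{je^{-j}}\le CP(S)^{1/4}$. In all cases we obtain

$$|P_N(S)-P(S)|\le C\big(\sqrt\theta\,P(S)^{1/4}+J^2\theta\big),\qquad S\in\mathcal S.\tag{9}$$

**Integration over levels.** Let $f=f_x:=(PZ_x-Z_x)/\sigma$. For $t\ge0$, the sets $\{f\ge t\}$ and $\{f<-t\}$ belong to $\mathcal S$. By (A3) they have probability at most $e^{-t^2/2}$. Since $Pf=0$,

$$P_Nf=\int_0^\infty(P_N-P)\{f\ge t\}\,dt-\int_0^\infty(P_N-P)\{f<-t\}\,dt.$$

Put $t_j=\sqrt{2j}$. By (9), the range $t\le t_J$ contributes at most $C(\sqrt\theta+J^{5/2}\theta)\le C\sqrt\theta$. Beyond $t_J$, the second term contributes at most $\int_{t_J}^\infty e^{-t^2/2}dt\le\theta$. The first contributes at most

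$$\sum_{j\ge J}j^{-1/2}P_N\{f\ge t_j\}.$$

For $j\le2\Lambda^2$ we use (6). For $j>2\Lambda^2$ there are two cases. If $\Lambda=R/\sigma$, the set $\{f\ge t_j\}$ is empty. Otherwise $\Lambda^2=\log K$, the set lies in $U_j$, and (7) applies. The sum is therefore at most $C(r\Lambda+H)/N$. Thus, with probability at least $1-\alpha$,

$$\sup_{x\in X}P_Nf_x\le C\big(\sqrt{H/N}+r\Lambda/N\big).\tag{10}$$

For small $K$ there is a simpler bound. The functions $f:\Xi\to\mathbb R$ with $Pe^{tf}\le e^{t^2/2}$ for all $t$ form a compact, convex, symmetric set $\mathcal F\subset\mathbb R^K$. By the volume argument, $\mathcal F\subset\mathcal F_0+\frac12\mathcal F$ for some $\mathcal F_0\subset\mathcal F$ with at most $5^K$ elements. Hence $\sup_{\mathcal F}P_Nf\le2\max_{\mathcal F_0}P_Nf$. A union bound gives $\sup_xP_Nf_x\le C\sqrt{(K+\log(1/\alpha))/N}$ with probability at least $1-\alpha$.

Finally, choose $x_0$ with $g(x_0)\le v^*+\eta/2$, and note that

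$$\sigma P_Nf_x=[g(x)-g(x_0)]-[\widehat g_N(x)-\widehat g_N(x_0)].$$

If this is at most $\eta/2$ for all $x$, then every $x\in\widehat X_N^\delta$ has $g(x)\le g(x_0)+\delta+\eta/2\le v^*+\varepsilon$. We have proved the following.

**Proposition 1.** *Assume (A1)–(A3) and (G), and let $0<\eta\le\sigma$. Then $\mathbb P(\widehat X_N^\delta\subset X^\varepsilon)\ge1-\alpha$ whenever*

$$N\ge C\,\frac{\sigma^2}{\eta^2}\Big(\min\Big\{K,\ r\log a+\frac\eta\sigma\,r\Lambda\Big\}+\log\frac1\alpha\Big).$$

### 3.2 Pure Integer Recourse

Define $D:=\sup\{\|T(x-x')\|_\infty:x,x'\in X,\ \xi\in\Xi\}$. In this section we assume:

**(A4)** $Y\subset\mathbb Z^{n_2}$, $D<\infty$, and the rows of all realizations of $T$ lie in one subspace of dimension $d\ge1$.

One may always take $d=n_1$. If $T$ is deterministic and nonzero, one may take $d=\operatorname{rank}T\le m$.

We use the standard fact that $n\ge d$ weak affine inequalities on $\mathbb R^d$ have at most $\sum_{i\le d}\binom ni\le(en/d)^d$ joint truth patterns.

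By (A2), $Q(x,\xi)$ depends on $x$ only through $\lceil h-Tx\rceil$. For fixed $\xi$, each component of $h-Tx$ stays in an interval of length $D$. Its ceiling is therefore determined by comparisons with at most $D+1$ integers. On a list of $M\ge 2d$ scenarios, the vector $(Z_x(\xi^i))_{i\le M}$ thus takes at most $(eMm(D+1)/d)^d$ values.

Varying $s$ and taking complements multiplies this count by at most $2(M+1)\le(2eM/d)^d$. So (G) holds with $r=2d$ and $a=4em(D+1)$, and Proposition 1 gives our first estimate.

**Theorem 1.** *Assume (A1)–(A4), and let $0<\eta\le\sigma$. Then $\mathbb P(\widehat X_N^\delta\subset X^\varepsilon)\ge1-\alpha$ whenever*

$$N\ge C\,\frac{\sigma^2}{\eta^2}\Big(\min\Big\{K,\ d\log[2m(D+1)]+\frac\eta\sigma\,d\Lambda\Big\}+\log\frac1\alpha\Big).\tag{11}$$

Since $\Lambda\le\sqrt{\log K}$, this contains (4). For deterministic $T$, the estimate (11) never exceeds a constant multiple of (3), and it does not involve $n_1$, $m_1$ or the shape of $X$. The number of scenarios affects the order of (4) only when $\log K$ exceeds $(\sigma/\eta)^2\log^2[2m(D+1)]$.

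Solving for $\alpha$ gives the corresponding exponential rate, valid for every $N$:

$$1-\mathbb P(\widehat X_N^\delta\subset X^\varepsilon)\le[2m(D+1)]^{d}\exp\Big(\frac\eta\sigma\,d\Lambda-\frac{N\eta^2}{C\sigma^2}\Big).$$

### 3.3 Mixed-Integer Recourse and Unbounded First Stage

We now allow $D=\infty$, and replace (A4) by:

**(A5)** The matrix $T$ is deterministic, $Y=\mathbb Z_+^{n'}\times\mathbb R_+^{n_2-n'}$ for some $0\le n'\le n_2$, and all square subdeterminants of $W$ are at most the integer $\Delta\ge1$ in absolute value.

Let $L$ be the least common multiple of $1$ and the nonzero subdeterminants of $W$. We shall describe $Q$ by a limited number of affine functions and by congruences modulo $L$. The description is a form of the proximity and periodicity arguments of [6, 11, 23].

Add continuous surplus variables to write the constraints of (2) as $Ay=h-Tx$, $y\ge0$, with $A=[W,-I]$. The subdeterminants of $A$ are also at most $\Delta$, and the nonzero ones divide $L$. Zero columns have nonnegative cost by (A1) and can be deleted. Among equal columns of the same type, integer or continuous, we retain a cheapest one. The resulting matrix does not depend on the scenario, and we continue to write $A$ and $q$ for it and its cost vector.

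By [15, Theorem 2], an integral matrix of rank $m$ whose $m\times m$ minors are at most $\Delta$ has at most $\frac12(m^2+m)\Delta^2$ nonzero columns that are distinct up to sign. Hence $A$ has $n\le4m^2\Delta^2$ columns.

Call $(B,B',v,w)$ a *quadruple* if:

- $B$ is a basis of $A$;
- $B'$ is a basis consisting of continuous columns;
- $v=Ay$ for some $y\in\{0,\dots,\Delta\}^n$;
- $w\in\mathbb Z^m$ and $\|w\|_\infty\le m\Delta$.

The number $\Gamma$ of quadruples satisfies

$$\Gamma\le n^{2m}(2n\Delta^2+1)^m(2m\Delta+1)^m\le(2m\Delta)^{Cm}.$$

Put $\kappa(v):=\min\{q^Ty:Ay=v,\ y\in\{0,\dots,\Delta\}^n\}$. Write $Tx=z+f$ with $z\in\mathbb Z^m$ and $f\in[0,1)^m$, and let $\{h\}=h-\lfloor h\rfloor$. For a quadruple, define

$$k:=B^{-1}(\lfloor h\rfloor-z-v-w),\qquad y':=(B')^{-1}(\{h\}-f+w).\tag{12}$$

We claim that

$$Q(x,\xi)=\min\big\{\kappa(v)+q_B^Tk+q_{B'}^Ty'\big\},\tag{13}$$

where the minimum is over the quadruples for which $k\in\mathbb Z_+^m$ and $y'\ge0$.

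Each such quadruple satisfies $v+Bk+B'y'=h-Tx$, and so defines a feasible solution with the displayed cost. This proves "$\le$".

For the converse, recall that a finite optimal value is attained when the constraint matrix is rational. The optimal solutions with least coordinate sum form a nonempty compact set. Let $y$ be a point of that set with largest Euclidean norm. Then $y$ is not the midpoint of two distinct feasible points. This has two consequences.

- The columns with $y_j\ge\Delta$ are linearly independent. Otherwise Cramer's rule gives a nonzero integral vector $p$, supported on them, with $Ap=0$ and $\|p\|_\infty\le\Delta$. Both $y+p$ and $y-p$ would then be feasible.
- The columns with $y_j\notin\mathbb Z$ are continuous and linearly independent. Otherwise a small perturbation in both directions would be feasible.

Extend the first family to a basis $B$, and the second to a basis $B'$ of continuous columns. Set

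$$k=\lfloor y_B\rfloor,\qquad v=\sum_{j\notin B}A_j\lfloor y_j\rfloor,\qquad y'=y_{B'}-\lfloor y_{B'}\rfloor,\qquad w=B'y'-\{h\}+f.$$

Since $v+Bk+B'y'=h-Tx$, we have $w=\lfloor h\rfloor-z-v-Bk\in\mathbb Z^m$. Moreover $\|w\|_\infty<m\Delta+1$. So $(B,B',v,w)$ is a quadruple for which (12) holds, and its cost is at most $q^Ty$. This proves (13).

The matrix $LB^{-1}$ is integral, so the integrality of $k$ in (12) depends only on $z$ modulo $L$. At most $L_0^m$ residue classes occur, where $L_0:=\min\{L,D+2\}$.

Fix a residue class and put $r=2m+1$. By (13), for each scenario the statement $Z_x(\xi)\le s$ is a fixed Boolean combination of at most $r\Gamma$ weak affine inequalities in $(z,f,s)\in\mathbb R^r$. Hence $\mathcal S$ has at most $2L_0^m(eM\Gamma)^r$ traces on $M$ scenarios, and (G) holds with $a=2er\Gamma L_0$.

Finally, $L$ divides $\operatorname{lcm}(1,\dots,\Delta)$, so $\log L\le C\Delta$ by Chebyshev's estimate. Also $m\log\Delta\le\Delta+m\log m$. Proposition 1 now gives the following.

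**Theorem 2.** *Assume (A1)–(A3) and (A5), and let $0<\eta\le\sigma$. Then $\mathbb P(\widehat X_N^\delta\subset X^\varepsilon)\ge1-\alpha$ whenever*

$$N\ge C\left[\frac{\sigma^2}{\eta^2}\Big(m\log\min\{L,D+2\}+m^2\log(2m\Delta)+\log\frac1\alpha\Big)+\frac\sigma\eta\,m\Lambda\right].$$

*In particular, whatever the set $X$, it suffices that*

$$N\ge C\left[\frac{\sigma^2}{\eta^2}\Big(m\Delta+m^2\log 2m+\log\frac1\alpha\Big)+\frac\sigma\eta\,m\Lambda\right].\tag{14}$$

The parameters $\sigma$ and $R$ need not grow with $X$ either. Suppose that $q$ is deterministic and rational, and that $h$ is bounded. By [4], the optimal values for two feasible right-hand sides $b,b'$ differ by at most $\lambda\|b-b'\|+\lambda'$, with constants depending only on the recourse problem. Hence $R$ is bounded independently of $X$, and (A3) holds with $\sigma$ equal to that bound.

## 4 Lower Bounds

We now show that the terms in these estimates are needed. Every example has a box as its first-stage set and finitely many scenarios. Throughout this section $\delta=0$, and $\varepsilon/\sigma$ and $\alpha$ are below a sufficiently small absolute constant.

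### 4.1 A Reduction to Classification

Fix $c,X,Y,W$ and a finite set $\Xi$. We say that this model *stores $\nu$ bits* if there are a map $\beta:X\to\{0,1\}^\nu$, distributions $\mu_{k\omega}$ on $\Xi$, and constants $\kappa_{k\omega}$, for $1\le k\le\nu$ and $\omega\in\{0,1\}$, with the following properties.

(a) For all $x,k,\omega$,
$$c^Tx+\mathbb E_{\mu_{k\omega}}Q(x,\xi)\ge\kappa_{k\omega}+\mathbf 1\{\beta_k(x)\ne\omega\}.$$

(b) Every vector in $\{0,1\}^\nu$ equals $\beta(x)$ for some $x$ at which all these inequalities are equalities.

(c) For all $x,x'$, the values of $Q(x,\cdot)-Q(x',\cdot)$ lie in an interval of length $8$.

Multiply all costs by $\sigma/4$. By (c) and Hoeffding's lemma, every distribution on $\Xi$ then satisfies (A3), and $R\le2\sigma$.

A distribution of the pair $(k,\omega)$ induces a mixture of the $\mu_{k\omega}$, and a sample from the former can be converted into a sample from the latter. By (a) and (b), if $x$ is $\varepsilon$-optimal for the mixture, then the classifier $k\mapsto\beta_k(x)$ has error within $4\varepsilon/\sigma$ of the best possible.

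Agnostic learning of a class of VC dimension $\nu\ge1$ requires at least $C^{-1}\epsilon^{-2}(\nu+\log(1/\alpha))$ observations, for excess error $\epsilon$ and failure probability $\alpha$ both below $1/64$ [2, Theorem 5.2]. The proof averages over a finite family of distributions, so it also covers randomized learners. Consequently, any method that returns an $\varepsilon$-optimal solution with probability $1-\alpha$, for every distribution on $\Xi$, needs

$$N\ge C^{-1}\frac{\sigma^2}{\varepsilon^2}\Big(\nu+\log\frac1\alpha\Big).\tag{15}$$

### 4.2 Dimensions and Number of Scenarios

Let $1\le d\le m$, $m\ge2$, $K\ge2$ and $1\le D<\infty$. Put $s=\lfloor m/2\rfloor$ and $d'=\min\{d,s\}\ge d/3$, and take $X=[0,D]^{d'}$. Assign to each $\ell=1,\dots,s$ a coordinate $i(\ell)$, so that every coordinate is assigned at least $s/(2d')$ times.

Fix $\gamma\ge0$. For $u\in[0,1]^s$, choose $h$ and the deterministic matrix $T$ so that $h-Tx$ consists of the $s$ pairs

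$$\big(1+u_\ell-x_{i(\ell)},\ \ 1+\gamma-u_\ell+x_{i(\ell)}\big).$$

Let $b(x,u)$ be the ceiling of this vector. These ceilings form a finite set $\mathcal B$, and each has a positive entry. Let $W$ have the elements of $\mathcal B$ as its columns, and let $Y=\mathbb Z_+^{|\mathcal B|}$.

Given a nondecreasing function $\varphi:\mathcal B\to\{0,1\}$, give column $w$ the cost $1+\varphi(w)$. The solution $y=0$ is infeasible, and any solution using two or more columns, counted with multiplicity, costs at least $2$. A single column $w$ is feasible exactly when $w\ge b(x,u)$. Therefore

$$Q(x,\xi)=1+\varphi(b(x,u)).\tag{16}$$

**The leading term.** Take $c=0$ and $\gamma=1/(4s)$. Every pair in $b(x,u)$ then has sum at least $3$. Let $\mathcal B_0\subset\mathcal B$ consist of the vectors in which all pairs have sum exactly $3$. These are minimal elements of $\mathcal B$.

Consider the grid of points of $X$ whose coordinates are multiples of $1/s$. It has $n=\lfloor sD\rfloor+1\ge2$ values per coordinate. By the Gilbert–Varshamov bound, it contains a code of at least $n^{d'/6}$ points, any two of which differ in at least $d'/4$ coordinates.

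Draw the $u_\ell$ independently and uniformly from the odd multiples of $1/(2s)$ in $[0,1]$. Independently, draw a uniformly random labeling $\psi:\mathcal B_0\to\{0,1\}$. For a codeword $x$ we always have $b(x,u)\in\mathcal B_0$, and we define

$$S_x:=\{(u,\psi):\psi(b(x,u))=1\}.$$

For two distinct codewords, at least $s/8$ pairs read a coordinate in which they differ. Each of these pairs distinguishes them independently, with probability at least $1/s$. Hence $S_x\triangle S_{x'}$ has probability at least $\frac12(1-e^{-1/8})>1/20$.

Let $\nu_0\ge1$ be the VC dimension of the family $\{S_x\}$. By Sauer's lemma, this family satisfies the trace bound in (G) with $r=\nu_0$ and $a=e$. The proof of (5) used only that bound, so $(d'/6)\log n\le2\nu_0\log(60e)$. Since $2m(D+1)\le12n$, we get

$$\nu_0\ge C^{-1}d\log[2m(D+1)].$$

Take $\nu=\min\{\nu_0,\lfloor K/2\rfloor\}$ shattered points $(u^k,\psi^k)$. Scenario $(k,\omega)$ uses $u^k$ and the function $\varphi$ that equals $0$ on $\{b\in\mathcal B_0:\psi^k(b)=\omega\}$ and $1$ elsewhere. This function is nondecreasing, because it vanishes only at minimal elements.

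Define $\beta_k(x)=\psi^k(b(x,u^k))$ when $b(x,u^k)\in\mathcal B_0$, and $\beta_k(x)=0$ otherwise. By (16) the model stores $\nu$ bits, with each $\mu_{k\omega}$ a point mass. So (15) shows that every method needs

$$N\ge C^{-1}\frac{\sigma^2}{\varepsilon^2}\Big(\min\{K,\ d\log[2m(D+1)]\}+\log\frac1\alpha\Big).\tag{17}$$

**The scenario term.** If $\varepsilon\sqrt{\log K}\le\sigma\log2m$, then (17) already matches (11). Suppose otherwise. Then $K\ge(2m)^4$ and $\sigma/\varepsilon\le\sqrt{\log K}$.

Take $\gamma=0$, and let all $u_\ell$ equal one variable $u$ that is uniform on $K$ points of $[1/2,1]$. Let $\varphi(b)=0$ if some pair of $b$ has both entries at most $1$, and $\varphi(b)=1$ otherwise. Multiplying the recourse costs by $G>0$, we obtain from (16)

$$Q(x,\xi)=2G-G\,\mathbf 1\{x_i=u\text{ for some }i\}.$$

Let every first-stage cost coefficient be $4\varepsilon/d'$.

A difference $Z$ as in (A3) satisfies $|Z|\le G$ and $P(Z\ne0)\le2d'/K\le K^{-1/2}$. Hence $\mathbb E\exp(Z^2\log K/(2G^2))\le2$. By the standard equivalence of sub-Gaussian conditions and centering [22, Sections 2.5–2.6], (A3) holds with $G=c_1\sigma\sqrt{\log K}$ for an absolute constant $c_1\in(0,1]$. Note that $Gd'/K\le\varepsilon(\log K)/\sqrt K<\varepsilon$.

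Let $d'\le N<Gd'/(4\varepsilon)$. With probability at least $1/2$, the first $d'$ observations are distinct. On this event, the coordinates of every SAA minimizer are $d'$ distinct observed values. Indeed, otherwise a redundant coordinate could be moved to an uncovered observation, saving at least $G/N$ at a cost of at most $4\varepsilon/d'$.

Every SAA minimizer $x$ then has

$$g(x)-g(0)\ge2\varepsilon-Gd'/K>\varepsilon.$$

Since $G/\varepsilon\ge c_1(\sigma/\varepsilon)^2\ge8$, the method fails for some $N\ge C^{-1}d\sigma\sqrt{\log K}/\varepsilon$. Combining this with (17) and Theorem 1 gives the following.

**Theorem 3.** *Let $1\le d\le m$, $m\ge2$, $K\ge2$, $1\le D<\infty$, $\varepsilon\le\sigma/C$ and $\alpha\le1/C$. Consider all programs satisfying (A1)–(A4) with parameters at most $m,d,D,K,\sigma$. Let $N^*$ be the least integer such that $\mathbb P(\widehat X_N^0\subset X^\varepsilon)\ge1-\alpha$ for all these programs and all $N\ge N^*$. Then, up to absolute constant factors,*

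$$N^*\asymp\frac{\sigma^2}{\varepsilon^2}\Big(\min\Big\{K,\ d\log[2m(D+1)]+\frac\varepsilon\sigma\,d\sqrt{\log K}\Big\}+\log\frac1\alpha\Big).$$

*The lower bound holds already when $X$ is a box, $T$ is deterministic and $Y=\mathbb Z_+^{n_2}$, with $n_2$ unrestricted.*

In particular, under (A3) alone there is no sample size for the SAA method that is independent of $K$.

The last example also explains why we assume (A3). Take $d'=1$, $m=2$, $D=1$, $G=\sqrt{K/2}$ and $\varepsilon=K^{-1/4}$. All cost differences have variance at most $1$, yet the method fails for every $N<K^{3/4}/6$. For fixed $\alpha$, the estimate (3) with $\sigma^2$ read as a variance would prescribe only $O(\sqrt K\log K)$ observations.

### 4.3 Subdeterminants

**The term $m\Delta$.** The next construction stores independent information modulo different primes. Primes were used to shatter sets by lattices in [12].

Let $\Delta\ge2$, and let all recourse variables be integer. The columns of $W$ are

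$$\pm ke_1\quad(1\le k\le\Delta),\qquad\pm e_j,\ \ \pm(e_j-e_1)\quad(2\le j\le m).$$

This matrix arises from a totally unimodular incidence matrix by scaling the columns parallel to $e_1$. A nonsingular submatrix contains at most one of those columns, so all subdeterminants are at most $\Delta$.

Define $\ell_1(b)=b_1$, and $\ell_j(b)=b_1+b_j$ for $j\ge2$. Fix $j$ and a prime $p\le\Delta$. Let $\varphi$ be a function on $\mathbb Z/p\mathbb Z$ with $\varphi(0)=0$ and all other values in $[\frac p{p-1},\frac{2p}{p-1}]$. Then $\varphi$ is subadditive and bounded by $4$. Hence

$$F(b):=4\sum_ib_i+\varphi(\ell_j(b))$$

is subadditive and nondecreasing on $\mathbb Z^m$, with $F(0)=0$.

Give column $w$ the cost $F(w)$. For integral $b$, any $y\in Y$ with $Wy\ge b$ satisfies $q^Ty\ge F(Wy)\ge F(b)$. Conversely, $b$ is a nonnegative integer combination of columns on which $\ell_j\equiv0\pmod p$, plus at most one column $\rho e_1$ with $0<\rho<p$. For $j\ge2$ this follows from

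$$b=\ell_j(b)e_1+b_j(e_j-e_1)+\sum_{i\ne1,j}b_ie_i,$$

by dividing $\ell_j(b)$ by $p$ with remainder. For $j=1$ it is immediate. This solution costs $F(b)$, so the optimal value equals $F(b)$.

Let $\Pi$ be the product of the primes up to $\Delta$. Take $X=[0,\Pi]^m$, $T=-I$ and $c=(-4,\dots,-4)$. Index the bits by triples $k=(j,p,i)$ with $1\le i\le\lfloor\log_2p\rfloor$. Let $\beta_k(x)$ be the $i$th lowest binary digit of $\ell_j(\lceil x\rceil)\bmod p$.

Under $\mu_{k\omega}$, draw $\tau$ uniformly from $\{0,\dots,p-1\}$ and set $h=\tau e_1$. For $t\not\equiv0$, use

$$\varphi(t)=\frac p{p-1}\Big(1+\mathbf 1\{\text{the $i$th lowest digit of }(t-\tau)\bmod p\text{ differs from }\omega\}\Big).$$

Then $Q(x,\xi)=F(\lceil x\rceil+\tau e_1)$. Exactly one value of $\tau$ makes the argument of $\varphi$ vanish. Therefore

$$c^Tx+\mathbb E_{\mu_{k\omega}}Q(x,\xi)=4\sum_l(\lceil x_l\rceil-x_l)+4\,\mathbb E\tau+1+\mathbf 1\{\beta_k(x)\ne\omega\}.$$

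This gives (a), with equality at integral $x$. The map $b\mapsto(\ell_j(b))_j$ is unimodular, so (b) follows from the Chinese remainder theorem. Property (c) holds because $0\le\varphi\le4$.

By Chebyshev's estimates, the model stores $m\sum_{p\le\Delta}\lfloor\log_2p\rfloor\ge C^{-1}m\Delta$ bits, and its diameter is $\Pi\le4^\Delta$. If a diameter bound $D\ge16$ is prescribed, we replace $\Delta$ by $\min\{\Delta,\lfloor\log_4D\rfloor\}$.

**The term $m^2$.** Let $m\ge5$, $n=\lfloor m/5\rfloor$, $X=[0,1]^n$ and $c=0$. The recourse variables are nonnegative integers $y_1,\dots,y_n,y^+,y^-$ and nonnegative reals $u_1,\dots,u_n$. For $l=1,\dots,n$, impose

$$y_l-u_l\ge0,\qquad u_l-y_l\ge2^{-l}-1,\qquad-u_l\ge-2^{-l},$$

$$\sum_iu_i+y^+\ge x_l-\zeta_l,\qquad-\sum_iu_i+y^-\ge-x_l-\zeta_l.$$

Start from the totally unimodular matrix formed by the identity and the rows $\pm(1,\dots,1)$. Our constraint matrix is obtained from it by appending signed unit columns and rows, and by repeating and negating rows. It is therefore totally unimodular.

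The first three inequalities force $y_l\in\{0,1\}$ and $u_l=2^{-l}y_l$. Scenario $(i,j,\omega)$ has $\zeta_j=0$, has $\zeta_l=1$ for $l\ne j$, and has cost $(1-2\omega)y_i+y^++y^-$. The choice $y^+=y^-=0$ is feasible exactly when $x_j=\sum_l2^{-l}y_l$. Every binary vector $y$ can be completed with $y^++y^-=1$.

Thus $Q=-\omega$ if $x_j$ is an $n$-digit binary fraction whose $i$th digit is $\omega$, and $Q=1-\omega$ otherwise. Let $\beta_{ij}(x)$ be that digit, or $0$ if $x_j$ is not such a fraction. The model then stores $n^2$ bits, with $D=1$. For $m<5$, the term $m^2$ is dominated by the previous construction. From (15) we obtain the following.

**Theorem 4.** *Let $m\ge1$, $\Delta\ge2$, $16\le D\le\infty$, $\varepsilon\le\sigma/C$ and $\alpha\le1/C$. Consider the programs satisfying (A1)–(A3) and (A5), with parameters at most $m,\Delta,D,\sigma$ and with $R\le2\sigma$. Any method that sees the distribution only through the sample, and solves all these programs to accuracy $\varepsilon$ with probability $1-\alpha$, needs*

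$$N\ge C^{-1}\frac{\sigma^2}{\varepsilon^2}\Big(m\min\{\Delta,\log D\}+m^2+\log\frac1\alpha\Big).$$

*Without the term $m^2$, this holds already for pure integer recourse.*

On this class $\Lambda\le2$, so the last term of (14) is absorbed by the first. For $D=\infty$, Theorems 2 and 4 therefore agree within a factor $O(\log2m)$, and within a constant if $\Delta\ge m\log2m$.

For pure integer recourse with $D\ge m$ and $\Delta\ge m\log2m$, Theorems 1, 2 and 4 show that the exact order on this class is

$$\frac{\sigma^2}{\varepsilon^2}\Big(m\min\{\Delta,\log D\}+\log\frac1\alpha\Big).$$

The logarithmic growth in the diameter thus continues until $D$ is exponential in $\Delta$, and then stops.

**Random technology matrix.** Theorem 2 requires $T$ to be deterministic. To see this, take $W=I_2$, $q=(1,1)$, $Y=\mathbb Z_+^2$, $c=0$ and $X=[0,10^\nu]$. In scenario $(k,\omega)$, let

$$h-Tx=(n-t,\ n+t+3/4),\qquad t=10^{-k}x-\omega/2,$$

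where $n$ is a large integer. Then $Q=2n+1+\mathbf 1\{t-\lfloor t\rfloor>1/4\}$.

Let $\beta_k(x)$ indicate whether the fractional part of $10^{-k}x$ is at least $1/2$. Properties (a) and (c) hold, and the points $x=\sum_k5\omega_k10^{k-1}$ with $\omega_k\in\{0,1\}$ verify (b). The model stores $\nu$ bits. Hence a factor $\log D$ is unavoidable for random $T$, even when $m=2$ and $\Delta=1$.

## 5 Concluding Remarks

Under sub-Gaussian cost differences, and in the parameter range of Theorem 3, we have determined the worst-case sample size of the SAA method for pure integer recourse. The number of scenarios enters through a term that is linear in $1/\varepsilon$, and this term cannot be removed. With a deterministic technology matrix and nonnegative recourse variables, the subdeterminants of the recourse matrix can take the place of the diameter, also for mixed-integer recourse.

Some questions remain open. We have not optimized the absolute constants. The examples behind Theorem 3 use many recourse variables, so smaller estimates may hold when $n_2$ is restricted. For $\Delta<m\log2m$, a factor of up to $\log2m$ separates (14) from our mixed-integer lower bound, and the gap for pure integer recourse may be larger.
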